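\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\PE}{\mathrm{PE}}
\newenvironment{pfof}{\noindent{\em Proof:} }{\hfill $\blacksquare$\medskip}

\begin{document}

\title{Prior-free Procurement without Concave Revenue:\\
Logarithmic Bounds for Unit Capacity Sellers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper, we determine how much a prior-free procurement auction must lose
when the buyer's resale revenue is not concave. There are $n$ unit capacity
sellers with private costs. The benchmark $\F_s$, for $1\le s<n$, is the optimal
single price profit after the $s$ cheapest sellers are deleted. We look at three
classes of revenue curves: (1) concave curves, (2) linear curves with a fixed
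cost, and (3) arbitrary curves. First, for concave curves, the analysis of Ray,
Mandal and Narahari gives a constant competitive ratio against every $\F_s$.
Second, we show that this fails as soon as one unit is lost in resale. If $k$
units bring revenue $\max(k-1,0)$, then every auction that is truthful and
individually rational in expectation has ratio at least $\frac12\ln(n/s^2)-4$.
For linear curves with a fixed cost we achieve ratio $\ln^+(n/s^2)+27$, where
$\ln^+=\max(\ln,0)$. Third, we design a universally truthful auction with ratio
$O(1+\ln^+(n/s^2))$ for every revenue curve. So the optimal ratio, in the worst
case over revenue curves, is $\Theta(1+\ln^+(n/s^2))$. It is bounded exactly
when the benchmark gives up $\Omega(\sqrt n)$ sellers.
\end{abstract}

\section{Introduction}

An intermediary who buys from strategic suppliers and resells in a consumer
market often enjoys economies of scale. A retailer has to hire a truck before
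the first unit reaches the shelf. A distributor destroys one unit of a batch in
quality testing. A cloud broker may be able to resell machines only in clusters
of certain sizes. In none of these cases is revenue a concave function of the
quantity procured.

Ray, Mandal and Narahari \cite{rmn} showed that an intermediary needs no prior
distribution on the sellers' costs if her revenue curve is concave. With unit
capacity sellers, random sampling and profit extraction then earn a constant
fraction of a single price benchmark. Concavity is used to argue that half of
the market yields about half of the profit. With a fixed cost, half of the
market may yield nothing. One may hope that a better auction avoids this
difficulty. We show that none does, even for a curve that is linear after its
first unit. We also show that this curve is, up to a constant factor, the
hardest of all.

\section{Prior Art and Contributions}

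Myerson \cite{myerson} characterized optimal auctions under a known prior.
Iyengar and Kumar \cite{ik} studied optimal procurement for resale, and Ray et
al.\ \cite{rmn} introduced the prior-free version of that problem. Their auction
PEPA has ratio 4, for concave curves and unit capacities, against the best
single price purchase of at least two units, $\F^{(2)}$. We work in their unit
capacity model and remove the concavity assumption.

\subsection{Related Work and Research Gaps}

A linear revenue curve corresponds to selling a digital good. Goldberg et al.\
\cite{ghksw} gave constant competitive auctions for digital goods and derived
lower bounds from the equal revenue distribution. Chen, Gravin and Lu
\cite{cgl14} found the optimal ratios, which tend to about $2.42$ against
$\F^{(2)}$ and to $e-1$ against the best Vickrey auction. The latter benchmark
is our $\F_1$. Constant ratios are also known for limited supply and
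downward-closed permutation environments; see \cite{cgl15}.

Closest to our work are the generalized auctions of Fiat et al.\ \cite{fghk},
in which the auctioneer bears a cost that depends on the set of winners. Their
guarantees for fixed costs need revenue to exceed cost by a constant factor. We
assume no such margin. Logarithmic lower bounds are known for cost sharing with
a fixed cost \cite{dmrs,flss}. They also use equal revenue distributions, but
their objective is social cost and not profit. To the best of our knowledge, the
optimal ratio for profit was not known for a fixed cost without a margin
assumption, nor for arbitrary curves.

Several of our tools are borrowed. Profit extraction goes back to Moulin and
Shenker \cite{ms}, and its combination with sampling to \cite{fghk}. Extracting
a random estimate of the optimum that few bidders can affect is the idea of
Goldberg and Hartline \cite{gh}. We mix auctions as in \cite{cgl15}. The
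exponential submartingale in Theorem~\ref{thm:lower} follows the classical
argument for ruin probabilities, and the count of critical sellers in
Lemma~\ref{lem:ladder} is a variant of Russo's formula \cite{russo}.

\subsection{Contributions}

All our results are for unit capacity sellers and $1\le s<n$. First, we prove
that for the curve $\R(k)=\max(k-1,0)$ every truthful auction has ratio at least
$\frac12\ln(n/s^2)-4$ against $\F_s$ (Theorem~\ref{thm:lower}). The bound allows
randomization and occasional losses for the buyer. Its proof constructs a
one-parameter family of priors along which expected profit is at most the rate
of decrease of a probability. The integral of the profit over the family is
therefore at most one, while that of the benchmark is logarithmic.

Second, for every linear curve with a fixed cost we give an auction with ratio
$\ln^+(n/s^2)+27$ (Theorem~\ref{thm:fixed}). So the leading constant of the
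lower bound is within a factor of two of the truth.

Third, we give an auction with ratio $O(1+\ln^+(n/s^2))$ for every revenue
curve, monotone or not (Theorem~\ref{thm:general}). In the worst case over
curves, the optimal ratio against the best Vickrey auction is thus
$\Theta(\log n)$. It stays $\Theta(\log n)$ when $n^{0.49}$ sellers are deleted
from the benchmark, and it is constant when $\sqrt n$ are deleted.

\section{Buyers with Concave Revenue}

We first set up the model for arbitrary curves, and then recall what concavity
provides.

\subsection{Procurement Auction}

Each of $n\ge2$ sellers has one unit and a private cost $v_i\ge0$. His utility
is his payment, minus his cost if he sells. The revenue curve
$\R:\{0,\dots,n\}\to\mathbb R$ is public and satisfies $\R(0)=0$. The profit of
an auction that buys $k$ units is $\R(k)$ minus the total payment. We write
$v_{[j]}$ for the $j$-th lowest cost, break ties by index, and put
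$x^+=\max(x,0)$.

\subsubsection*{Truthful Auction.}
In the lower bounds, \emph{truthful} means that for all bids of the others,
bidding $v_i$ maximizes seller $i$'s expected utility and makes it non-negative.
Our own auctions are \emph{universally truthful}. For each outcome of their
coins, the allocation is monotone (a winner who lowers his bid still wins), each
winner is paid his threshold (the supremum of his winning bids), and losers are
paid nothing \cite{myerson}. We therefore describe only the allocations.

\subsubsection*{Filters and Mixtures.}
A \emph{filter} keeps some sellers and outputs some parameters, in such a way
that a kept seller who lowers his bid changes neither the kept set nor the
parameters. All bids at which he is kept then give the same output. So a filter
followed by a monotone rule on the kept sellers is monotone, and a winner's
threshold is at most his threshold in either stage. A \emph{mixture} of weighted
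auctions runs one of them, with probability proportional to its weight.

\subsection{Prior-Free Benchmarks}

For $0\le s<n$, let
\[
 \F_s=\max_{1\le k\le n-s}\bigl(\R(k)-k\,v_{[k+s]}\bigr)^+ .
\]
The benchmark decreases with $s$. The optimal single price profit is $\F=\F_0$,
and $\F(X)$ denotes its value on a set $X$ of sellers. The benchmark $\F_1$ is
the profit of the best $k$-unit Vickrey auction, with $k$ chosen in hindsight.
The benchmark of \cite{rmn} is $\F^{(2)}=\max_{k\ge2}(\R(k)-kv_{[k]})$. For
concave $\R$ we have $\F^{(2)}\le2\F_1$, because $\R(k-1)\ge\frac{k-1}k\R(k)$.

An auction is \emph{$\beta$-competitive} against a benchmark, for $\beta\ge1$,
if on every cost vector its expected profit is at least the benchmark divided by
$\beta$. The auction may depend on $n$, $s$ and $\R$. From now on $s\ge1$, and
``earns'' refers to expected profit.

\subsection{Profit Extraction and Halving}

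\subsubsection*{Profit Extraction ($\PE_P$).}
Given a target $P\ge0$ and a set $X$ of sellers, find the largest $k\ge1$ with
$\R(k)-kv_{[k]}\ge P$ in $X$. Buy from the $k$ cheapest sellers, or buy nothing
if there is no such $k$.

This rule is a filter, so each threshold is at most
$(\R(k)-P)/k$.\footnote{In \cite{rmn} the payment is exactly $(\R(k)-P)/k$.
Thresholds are needed for truthfulness: if $\R(1)=\R(2)=2$, $P=1$ and the costs
are $0.6$ and $0.7$, the second seller would otherwise gain by underbidding.
Paying thresholds can only increase profit.} The profit is never negative, and
it is at least $P$ if $\F(X)\ge P$.

\subsubsection*{Halving Auction (HALF).}
Split the sellers into $X'$ and $X''$ by fair coins and run $\PE_{\F(X')}$ on
$X''$. This is a one-sided version of PEPA. By symmetry, it earns at least
\begin{equation}\label{eq:half}
 \tfrac12\,\E\bigl[\min(\F(X'),\F(X''))\bigr].
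\end{equation}
Part (a) below is the argument of \cite{rmn}, stated for $\F_s$. Parts (b) and
(c) are needed later.

\begin{lemma}\label{lem:half}
Suppose $\F_s>0$ is attained at quantity $k$. Then HALF earns at least
\begin{enumerate}
\item[(a)] $\F_s/8$ if $\R$ is concave;
\item[(b)] $\F_s/8$ if $k\le s/3$, for any $\R$;
\item[(c)] $(\F_s-3\kappa)/8$ if $\R(j)=(j-\kappa)^+$ with $\kappa>0$.
\end{enumerate}
\end{lemma}
\begin{pfof}
Let $p=v_{[k+s]}$. Form $\lceil k/2\rceil$ disjoint pairs among the $k+1$
cheapest sellers, and let $Y$ count the pairs that are split between $X'$ and
$X''$. Then $Y\le k$, $\E[Y]\ge k/4$, and the minimum in \eqref{eq:half} is at
least $\R(Y)-Yp$. In case (a) this is at least $(Y/k)\F_s$. In case (c) it is at
least $Y(1-p)-\kappa=(Y/k)(\F_s+\kappa)-\kappa$. Both claims follow by taking
expectations.

In case (b) there are two disjoint groups of $2k$ sellers with costs at most
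$p$. With probability at least $1/4$, the set $X'$ gets at least $k$ sellers of
the first group and $X''$ gets at least $k$ of the second. The minimum in
\eqref{eq:half} is then at least $\F_s$.
\end{pfof}

\section{Buyers with a Fixed Cost}

\subsection{Setup}

Now let $\R(k)=(k-\kappa)^+$ with $\kappa>0$. The buyer resells at price one
after paying a fixed cost $\kappa$, and she may decline to resell.

\begin{example}
Let $\kappa=1$ and $n>3$, and let every seller have cost $1-3/(2n)$. Then
$\F_1=1/2-3/(2n)>0$. No set of at most $n/2$ sellers is profitable, so the
minimum in \eqref{eq:half} is zero for every split.
\end{example}

\subsection{A Lower Bound for All Truthful Auctions}

Assume $\kappa<n$. In this subsection we multiply all amounts of money by
$r=n/\kappa>1$, so that $\R(k)=(rk-n)^+$. Write $v_i=r-w_i$. For $\sigma\ge0$,
let $\Pr_\sigma$ and $\E_\sigma$ refer to independent $w_i\in[1,r]$ with
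\begin{equation}\label{eq:prior}
 \Pr\nolimits_\sigma[w_i\ge t]=\frac{e^{-\sigma(t-1)}}{t}\qquad(1\le t\le r).
\end{equation}
There is an atom at $r$, and the hazard rate below $r$ is $\sigma+1/t$. At
$\sigma=0$ this is a truncated equal revenue distribution, under which the
expected supply breaks even at every price.

\begin{lemma}\label{lem:budget}
The profit $\A$ of any truthful auction satisfies
$\int_0^T\E_\sigma[\A]\,d\sigma\le1$ for every $T>0$.
\end{lemma}
\begin{pfof}
Define the virtual value $\varphi_\sigma(t)=t-1/(\sigma+1/t)$ for $t<r$, and
$\varphi_\sigma(r)=r$. It lies in $[0,r]$. Fix the other bids, and let $x_i(t)$
be the probability that $i$ sells when $w_i=t$. By truthfulness, his expected
payment is at least $(r-w_i)x_i(w_i)+\int_1^{w_i}x_i(t)\,dt$. By Fubini's
theorem, the expectation of this quantity is
$\E_\sigma[x_i(w_i)(r-\varphi_\sigma(w_i))]$. So, if $I$ is the set of winners,
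\[
 \E_\sigma[\A]\le
 \E_\sigma\Bigl[(r|I|-n)^+-\sum_{i\in I}\bigl(r-\varphi_\sigma(w_i)\bigr)\Bigr].
\]
If $r|I|\le n$, the bracket is at most zero. Otherwise it equals
$\sum_{i\in I}\varphi_\sigma(w_i)-n$, which is at most
$\sum_{i=1}^n(\varphi_\sigma(w_i)-1)$. Let $y(\mathbf w)$ be the probability,
over the coins of the auction, that $r|I|>n$. We obtain
\begin{equation}\label{eq:virtual}
 \E_\sigma[\A]\le
 \E_\sigma\Bigl[y(\mathbf w)\sum_{i=1}^n\bigl(\varphi_\sigma(w_i)-1\bigr)\Bigr].
\end{equation}

With respect to Lebesgue measure on $[1,r)$ plus a unit mass at $r$, the density
of $w_i$ is $f_\sigma(t)=(\sigma+1/t)e^{-\sigma(t-1)}/t$ for $t<r$, and
$f_\sigma(r)=e^{-\sigma(r-1)}/r$. In both cases
\[
 \frac{\partial}{\partial\sigma}\ln f_\sigma(t)=1-\varphi_\sigma(t).
\]
Put $q(\sigma)=\E_\sigma[y(\mathbf w)]\in[0,1]$. The density and its derivative
are bounded for $\sigma\le T$, so we may differentiate under the integral. The
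right side of \eqref{eq:virtual} is then exactly $-q'(\sigma)$, whose integral
is $q(0)-q(T)\le1$.
\end{pfof}

Consequently, if a truthful auction is $\beta$-competitive against a benchmark
$\mathcal B$ that is non-negative on $[1,r]^n$, then
\begin{equation}\label{eq:dual}
 \beta\ge\int_0^\infty\E_\sigma[\mathcal B]\,d\sigma .
\end{equation}
This already shows why $\F^{(2)}$ is unsuitable without concavity.

\begin{corollary}
If $\R(k)=(k-\kappa)^+$ with $0<\kappa<n$, then no truthful auction has a finite
competitive ratio against $\F^{(2)}$.
\end{corollary}
\begin{pfof}
Buying all $n$ units gives $\F^{(2)}\ge n(\min_iw_i-1)\ge0$. Hence
$\E_\sigma[\F^{(2)}]\ge n\int_1^rt^{-n}e^{-n\sigma(t-1)}dt$. The integral over
$\sigma$ is at least $\int_1^rt^{-n}(t-1)^{-1}dt=\infty$.
\end{pfof}

\begin{theorem}\label{thm:lower}
Let $\R(k)=(k-\kappa)^+$ with $\kappa>0$, and let $1\le s<n$. If a truthful
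auction is $\beta$-competitive against $\F_s$, then
\[
 \beta\ \ge\ \frac12\ln\frac{n}{s\max(s,\kappa)}-4 .
\]
In particular, $\beta\ge\frac12\ln(n/s^2)-4$ for $\R(k)=(k-1)^+$.
\end{theorem}
\begin{pfof}
We may assume that the claimed bound is positive. Then
$H=n/(2\max(s,\kappa))$ exceeds $1000$. Also $H\le r/2$ and $H\le n/(2s)$, so
$r>1$ and $s<n/2$. Fix $\sigma$ and set $\lambda=2\sigma+4/H$. For $1\le t\le H$
define
\[
 S(t)=|\{i:w_i>t\}|,\qquad M(t)=S(t)-s,\qquad Z(t)=tM(t)-n .
\]
If $Z(t)>0$, then buying $M(t)$ units at price $r-t$ shows that $\F_s\ge Z(t)$.
The process $Z$ starts at $Z(1)=-s$. It grows at rate $M(t)$, and it jumps down
by $t$ at rate $S(t)(\sigma+1/t)$.

We claim that $e^{\lambda Z}$ has non-negative drift while $Z\ge-n/2$. The drift
is $e^{\lambda Z}$ times
\[
 \lambda M-S\,(\sigma+1/t)(1-e^{-\lambda t}).
\]
Put $\alpha=\sigma t$, $\eta=t/H\le1$ and $z=\lambda t/2=\alpha+2\eta$. When
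$Z\ge-n/2$ we have $M\ge n/(2t)$, so $S=M+s\le M(1+\eta)$. It is thus enough to
note that
\[
 \frac{\lambda t}{1-e^{-\lambda t}}=z+z\coth z
 \ \ge\ \alpha+2\eta+\max(1,\alpha)\ \ge\ (1+\alpha)(1+\eta).
\]
The first inequality uses $z\coth z\ge\max(1,z)$. The second reduces to
$\eta(1-\alpha)\ge0$ if $\alpha\le1$, and to $(\alpha-1)(1-\eta)\ge0$ otherwise.
This proves the claim.

Fix $P>0$. Stop the process when $Z$ reaches $P$, when $Z$ falls below $-n/2$,
or at $t=H$, whichever comes first. There are no upward jumps, so the stopped
process $e^{\lambda Z}$ is a submartingale bounded by $e^{\lambda P}$. Hence
\[
 e^{-\lambda s}\le e^{\lambda P}
 \bigl(\Pr\nolimits_\sigma[\F_s\ge P]+\Pr\nolimits_\sigma[Z(H)\ge-n/2]\bigr)
 +e^{-\lambda n/2}.
\]
The event $Z(H)\ge-n/2$ implies $HS(H)\ge n/2$. By \eqref{eq:prior} and Markov's
inequality, its probability is at most $2e^{-\sigma(H-1)}$. As $H\le n/2$, we get
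\[
 \Pr\nolimits_\sigma[\F_s\ge P]\ge
 e^{-\lambda P}\bigl(e^{-\lambda s}-e^{-\lambda H}\bigr)-2e^{-\sigma(H-1)} .
\]
Integrate over $0<P\le H$, and use
$(1-e^{-\lambda H})(e^{-\lambda s}-e^{-\lambda H})\ge
e^{-\lambda s}-2e^{-\lambda H}$. This gives
\[
 \E_\sigma[\F_s]\ge\frac{e^{-\lambda s}-2e^{-\lambda H}}{\lambda}
 -2He^{-\sigma(H-1)} .
\]
Finally, integrate over $\sigma$. The exponential integral
$E_1(x)=\int_x^\infty e^{-u}u^{-1}du$ satisfies $E_1(x)\ge\ln(1/x)-0.58$ and
$E_1(4)<0.005$. By \eqref{eq:dual},
\[
 \beta\ge\frac12E_1\Bigl(\frac{4s}H\Bigr)-E_1(4)-\frac{2H}{H-1}
 \ge\frac12\ln\frac{n}{8s\max(s,\kappa)}-2.31 .
\]
The theorem follows because $\frac12\ln8<1.04$.
\end{pfof}

\subsection{Calibrated Extraction Procurement Auction (CEPA)}
\label{sec:cepa}

We now turn to upper bounds. CEPA is defined for an arbitrary curve, since we
use it again in Section~\ref{sec:general}.

Fix a \emph{base price} $a$, reject all bids above it, and let $X$ be the set of
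remaining sellers, $|X|\le n$. Call $w_i=a-v_i\ge0$ the \emph{margin} of seller
$i$, and let $C(k)=ak-\R(k)$. A winner's \emph{discount} is $a$ minus his
payment, and it is non-negative. The profit from $k$ winners is the sum of their
discounts minus $C(k)$.

CEPA takes a scale $U>0$ as input. It guesses profit targets below $24U/s$ at
random. Larger targets are read off from the bids by the following auction. A
seller who can change the target may have to be paid the full base price, so the
auction adds noise to make such sellers rare.

\subsubsection*{Ladder Auction (LADDER).}
The \emph{levels} are the integers $\ell\ge0$ for which $P_\ell=2^\ell\cdot24U/s$
is at most $U$. A \emph{candidate} is an integer $k$ with $s/3<k\le|X|$ and
$C(k)\le U$. Put $d_\ell(k)=(C(k)+P_\ell)/k$. A candidate $k$ is a \emph{lot} of
level $\ell$ if $d_\ell(k)<d_\ell(k')$ for all candidates $k'<k$. Thus $d_\ell$
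decreases along the lots of level $\ell$, and $d_\ell(k)\le2U/k$.
\begin{enumerate}
\item For each level, draw $\theta_\ell\in[0,s/6]$ with distribution function
\[
 G_\ell(\theta)=\frac{e^{\gamma_\ell\theta}-1}{e^{2^\ell}-1},\qquad
 \gamma_\ell=\frac{P_\ell}{4U}=\frac{6\cdot2^\ell}{s}.
\]
For each level and seller, draw an exponential variable $\xi_{\ell i}$ of mean
one. All draws are independent.
\item Seller $i$ \emph{qualifies} for lot $k$ of level $\ell$ if
$w_i\ge d_\ell(k)$ and $k\xi_{\ell i}\ge\theta_\ell$. A lot $k$ is \emph{open}
if at least $k$ sellers qualify for it. A level is open if one of its lots is.
\item Select the highest open level and its largest open lot $k$. Buy from the
$k$ qualified sellers of smallest index. If no level is open, buy nothing.
\end{enumerate}
Let $P^*$ be the target of the selected level, or zero if there is none.

\begin{lemma}\label{lem:ladder}
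LADDER is universally truthful and earns at least
\[
 \frac12\,\E[P^*]-\frac12\sum_{\ell:\,P_\ell\le\F(X)}\frac{P_\ell}{e^{2^\ell}-1}.
\]
\end{lemma}
\begin{pfof}
Suppose a winner lowers his bid. If the selected level and lot are unchanged, so
is the qualified set, and he wins. Otherwise the newly selected lot $k$ was
closed before. It now has exactly $k$ qualified sellers, including him, so he
wins again. The rule is therefore monotone.

Call a seller \emph{critical} for a level if the level is open but would be
closed without him. Let level $\ell$ and lot $k$ be selected, and consider a
winner who is not critical. If he reduces his margin below $d_\ell(k)$, level
$\ell$ is still selected, with some lot $k'\le k$. He loses, because
$d_\ell(k')\ge d_\ell(k)$. So his discount is at least $d_\ell(k)$. The discount
of a critical winner is at least $0\ge d_\ell(k)-2U/k$. For each level define
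\[
 J_\ell=\frac{\text{number of its critical sellers}}{\text{its largest open lot}},
 \qquad \Pi_\ell=P_\ell-2UJ_\ell
\]
if it is open, and $J_\ell=\Pi_\ell=0$ otherwise. We have shown that the profit
is at least $\Pi_\ell$ when level $\ell$ is selected.

We next bound $\E[J_\ell]$, omitting the subscript $\ell$. Suppose some lot $k$
has at least $k$ sellers with $w_i\ge d(k)$. This implies $P\le\F(X)$, and
without it the level is never open. The level is open exactly when
$\theta\le\theta^*$, where $\theta^*$ is a function of the $\xi_i$ and equals one
of the numbers $k\xi_i$. Almost surely these numbers are distinct.

For a seller $i$ and $\theta>0$, define $k_i(\theta)$ as follows. If the level is
closed without $i$, it is the largest lot $k$ with $w_i\ge d(k)$ for which
exactly $k-1$ other sellers qualify. If there is no such lot, or the level is
open without $i$, it is undefined. Note that $k_i(\theta)$ does not depend on
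$\xi_i$. Seller $i$ is critical, with largest open lot $k$, if and only if
$k_i(\theta)=k$ and $k\xi_i\ge\theta$. Hence
\begin{equation}\label{eq:russo}
 \E[J\mid\theta]=\sum_{i,k}\frac1k\,e^{-\theta/k}\,\Pr[k_i(\theta)=k].
\end{equation}
On the other hand, $\theta^*=k\xi_i$ means that the level is open at
$\theta=k\xi_i$ and closed just above it. The only change at that point is that
$i$ stops qualifying for lot $k$; the condition $k'\xi_i\ge\theta$ still holds
for all $k'>k$. So $\theta^*=k\xi_i$ if and only if $k_i(k\xi_i)=k$. Since
$k\xi_i$ has density $e^{-\theta/k}/k$, the right side of \eqref{eq:russo} is the
density of $\theta^*$.

Let $g$ be the density of $\theta$. For all non-negative arguments,
$g\le\gamma\bigl(G+1/(e^{2^\ell}-1)\bigr)$. Therefore
\[
 \E[J]=\E[g(\theta^*)]\le
 \gamma\Bigl(\Pr[\text{the level is open}]+\frac1{e^{2^\ell}-1}\Bigr).
\]
As $2U\gamma_\ell=P_\ell/2$, every level satisfies
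\[
 \E[\Pi_\ell]\ge\frac{P_\ell}2\Pr[\ell\text{ is open}]
 -\frac{P_\ell}{2}\cdot\frac{\mathbf 1[P_\ell\le\F(X)]}{e^{2^\ell}-1}.
\]
The levels are independent. Multiplying by the probability that no higher level
is open and summing over $\ell$ proves the lemma.
\end{pfof}

\subsubsection*{Calibrated Extraction Procurement Auction (CEPA$_U$).}
Let $P_-=\min(sU/n,\,U/s)$ and $P_0=24U/s$. CEPA$_U$ is the mixture of
\begin{enumerate}
\item $\PE_{P_-}$ with weight 1, and $\PE_P$ with weight $dP/P$ for
$P_-<P\le P_0$;
\item LADDER with weight 8, and $\PE_{P_\ell}$ with weight $4/(e^{2^\ell}-1)$
for each level $\ell$.
\end{enumerate}
We have $\ln(P_0/P_-)=\ln24+\ln^+(n/s^2)$ and
$\sum_{\ell\ge0}1/(e^{2^\ell}-1)<0.76$. So the total weight is at most
\[
 L=\ln^+(n/s^2)+16 .
\]

\begin{lemma}\label{lem:cepa}
CEPA$_U$ is universally truthful and has non-negative expected profit on every
input. Suppose that $\F(X)\ge sU/n$, that an integer $k>s/3$ has $C(k)\le U$, and
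that at least $k+s-1$ sellers of $X$ have margin at least $\pi$. Then CEPA$_U$
earns at least $B/L$, where $B=\min(k\pi-C(k),\,U)$.
\end{lemma}
\begin{pfof}
By Lemma~\ref{lem:ladder}, the weighted profit of part 2 is at least
$4\E[P^*]\ge0$. That of part 1 is non-negative, and it is at least
$\min(\F(X),P_0)$ when $\F(X)\ge P_-$. Since $\F(X)\ge B$, we are done if
$B\le P_0$.

Otherwise $P_0<B\le U$. So $s>24$, and some level has $B/2<P_\ell\le B$. The
candidate $k$ has $d_\ell(k)\le\pi$. Let $j$ be the smallest minimizer of
$d_\ell$ among the candidates up to $k$. Then $j$ is a lot and
$d_\ell(j)\le\pi$. Given $\theta_\ell$, each of $j+s-1$ sellers qualifies for it
independently, with probability $e^{-\theta_\ell/j}\ge e^{-z}$, where
$z=s/(6j)<1/2$. The number that qualify is binomial with mean at least
\[
 (j+s/2)e^{-z}=j(1+3z)e^{-z}\ge j .
\]
A binomial variable is at least the integer part of its mean with probability at
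least $1/2$ \cite{kb}. So level $\ell$ is open with probability at least $1/2$,
and $4\E[P^*]\ge2P_\ell\ge B$.
\end{pfof}

\begin{theorem}\label{thm:fixed}
Let $\R(k)=(k-\kappa)^+$ with $\kappa>0$, and let $1\le s<n$. There is a
universally truthful auction that is $(\ln^+(n/s^2)+27)$-competitive against
$\F_s$.
\end{theorem}
\begin{pfof}
Take $a=1$, so that $C(k)\le\kappa$ for all $k$. Mix CEPA$_\kappa$, HALF and
$\PE_\kappa$ with weights $L$, 8 and 3. Each has non-negative expected profit. We
show that the weighted profit is at least $\F_s$.

Let $\F_s>0$ be attained at $k$. Put $\pi=1-v_{[k+s]}$, so that
$\F_s=k\pi-\kappa$. If $k\le s/3$, apply Lemma~\ref{lem:half}(b). If
$\F_s\ge\kappa$, then HALF contributes $\F_s-3\kappa$ by Lemma~\ref{lem:half}(c),
and $\PE_\kappa$ contributes $3\kappa$. In the remaining case, buying $k+s$ units
shows that $\F(X)\ge s\pi\ge s\kappa/n$. By Lemma~\ref{lem:cepa}, CEPA$_\kappa$
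contributes $\F_s$.
\end{pfof}

\section{Buyers with Arbitrary Revenue}
\label{sec:general}

\subsection{Setup}

Now let $\R$ be any curve with $\R(0)=0$. The curve no longer supplies a base
price or a scale $U$, so both must be learned from the bids. We cannot simply set
aside a large sample, since the only profitable quantity may be $n-s$. We obtain
the base price from the following rule.

\subsubsection*{Selection (SELECT$_h$).}
Find the largest $K\ge1$ with $K+s\le h$ and $Kv_{[K+s]}\le\R(K)$. Output $K$ and
keep the $K+s$ cheapest sellers. If there is no such $K$, stop and buy nothing.

This is a filter. A kept seller who lowers his bid does not increase $v_{[K+s]}$
and does not change $v_{[j]}$ for $j>K+s$.

Our auction begins with SELECT$_n$. Let $A$ be the kept set, $N=K+s$ its size,
and $a=\R(K)/K$ the base price. Margins, discounts and $C$ are as in
Section~\ref{sec:cepa}. We have $C(K)=0$, while other values of $C$ may have
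either sign. Let $w_{(1)}\ge\dots\ge w_{(N)}\ge0$ be the margins in $A$, and put
\[
 V=\max_{2\le t\le N}t\,w_{(t)},\qquad W=KV/N .
\]
If $\F_s>0$, let $k$ be a quantity that attains it. Then the selection succeeds,
$k\le K$, and
\begin{equation}\label{eq:opt}
 \F_s=k\pi-C(k),\qquad\text{where }\pi=w_{(k+s)} .
\end{equation}

\subsection{Three Auxiliary Auctions}

The first auction buys exactly $K$ units, and uses the $s$ spare sellers to
obtain discounts. We use the following result of \cite{ghksw}. There is a
universally truthful digital goods auction, with non-negative threshold prices,
whose expected revenue on values $u_{(1)}\ge u_{(2)}\ge\cdots$ is at least
$\frac14\max_{t\ge2}t\,u_{(t)}$.

\subsubsection*{Substitution Auction (SWAP).}
If $N=2$, buy nothing. Otherwise let $m=\min(s,K)$.
\begin{enumerate}
\item Order $A$ uniformly at random. The first $2m$ sellers form $m$ ordered
pairs, the next $K-m$ win, and the rest lose.
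\item For each pair $(i,i')$, simulate the digital goods auction on the margins
of $A\setminus\{i'\}$. Buy from $i$ if he wins there, and from $i'$ otherwise.
\end{enumerate}

\begin{lemma}\label{lem:swap}
SWAP is universally truthful and never makes a loss. If $N\ge3$, it earns at
least $sW/(12n)$.
\end{lemma}
\begin{pfof}
The allocation of the first member of a pair is monotone in his bid. That of
every other seller is independent of his own bid. There are exactly $K$ winners
and $C(K)=0$, so the profit is the sum of the discounts.

Let $V$ be attained at $t$, and consider one pair. If $t\ge3$, then deleting $i'$
leaves a digital goods benchmark of at least $2V/3$. If $t=2$, it leaves at least
$V$ with probability at least $1/3$. So the simulation has expected revenue at
least $V/12$. Given $i'$, seller $i$ is uniform in $A\setminus\{i'\}$, and his
discount is at least his payment in the simulation. Each pair therefore earns at
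least $V/(12N)$. Since $m\ge sK/N$, the total is at least $sW/(12N)$.
\end{pfof}

The second auction halves the market and then fills up the order at the base
price.

\subsubsection*{Padding Auction (PAD).}
\begin{enumerate}
\item Put each seller of $A$ into a set $D$ independently with probability $1/2$.
Let $\tilde C(0)=0$ and $\tilde C(j)=\min\{C(j'):j\le j'\le j+|D|\}$ for
$1\le j\le N-|D|$.
\item Run HALF on $A\setminus D$ with the curve $\tilde\R(j)=aj-\tilde C(j)$.
\item If it selects $j\ge1$ sellers and $\tilde C(j)$ is attained at $j'$, buy
from them and from the $j'-j$ sellers of smallest index in $D$.
\end{enumerate}

\begin{lemma}\label{lem:pad}
PAD is universally truthful and never makes a loss. Suppose $\F_s>0$ and some
$K'\ge k$ satisfies $K'+s\le N/4$ and $C(K')\le k\pi/32$. Then PAD earns at least
$k\pi/128$.
\end{lemma}
\begin{pfof}
PAD ignores the bids in $D$, so it is monotone. Its profit is at least that of
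HALF under $\tilde\R$. Form $\lceil k/2\rceil$ disjoint pairs among the $k+1$
cheapest sellers. Let $Y\le k$ count the pairs that have one member in each half
of $A\setminus D$. Then $\E[Y]\ge k/16$.

There are at least $3N/4$ other sellers. With probability at least $1/2$,
independently of $Y$, at least half of them are in $D$, and so $|D|\ge K'$. In
this event $\tilde C(Y)\le C(K')$ if $Y\ge1$. Both halves then have optimal single
price profit at least $Y\pi-k\pi/32$ under $\tilde\R$, which is also true if
$Y=0$. By \eqref{eq:half}, PAD earns at least
$\frac12\cdot\frac12\,(k\pi/16-k\pi/32)$.
\end{pfof}

The third auction learns the scale $U$ by giving up one more seller.

\subsubsection*{Duel Auction (DUEL).}
\begin{enumerate}
\item Choose $h\in\{N,\lfloor N/4\rfloor\}$ by a fair coin and run SELECT$_h$ on
$A$. Let $K'$ be its output. The base price remains $a$.
\item Choose two distinct kept sellers uniformly at random and discard the more
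expensive one. Let $x$ be his margin, and put $U=32K'x$.
\item If $U>0$, run CEPA$_U$ on the remaining sellers. Otherwise buy nothing.
\end{enumerate}
We set $U=0$ if the selection in step 1 fails.

\begin{lemma}\label{lem:duel}
DUEL is universally truthful, its expected profit is non-negative, and
$\E[U]\le64W$.
\end{lemma}
\begin{pfof}
Steps 1 and 2 are filters, so the first two claims follow from
Lemma~\ref{lem:cepa}. Suppose step 1 keeps $N'=K'+s$ sellers. Then
\[
 \E[x]=\sum_{t=2}^{N'}\frac{2(t-1)}{N'(N'-1)}\,w_{(t)}\le\frac{2V}{N'} .
\]
Since $K'\le K$, we have $K'/N'\le K/N$, and the bound follows.
\end{pfof}

\subsection{General Revenue Procurement Auction (GRPA)}

Let FLAT be the auction that picks $j\in\{1,\dots,K\}$ minimizing $C(j)$ and buys
from the $j$ cheapest sellers. It is monotone, and its profit is at least
$-C(j)\ge0$.

\subsubsection*{General Revenue Procurement Auction (GRPA).}
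\begin{enumerate}
\item Run SELECT$_n$.
\item On the kept set $A$, run the mixture of HALF, FLAT, PAD, SWAP and DUEL with
weights $8$, $2$, $256$, $128\cdot768$ and $128L$, respectively.
\end{enumerate}

\begin{theorem}\label{thm:general}
For every revenue curve with $\R(0)=0$ and every $1\le s<n$, GRPA is universally
truthful and $128\,(\ln^+(n/s^2)+800)$-competitive against $\F_s$.
\end{theorem}
\begin{pfof}
GRPA is a filter followed by monotone rules, so it is universally truthful. Its
total weight is at most the stated ratio, and every component has non-negative
expected profit. It remains to show that the weighted profit is at least $\F_s$
when $\F_s>0$. Let $k$ and $\pi$ be as in \eqref{eq:opt}.

If $k\le s/3$, then HALF earns $\F_s/8$ by Lemma~\ref{lem:half}(b). If $N=2$,
then $k=K=s=1$ and FLAT earns $\R(1)-v_{[2]}=\F_s$. If $-C(k)\ge\F_s/2$, then
FLAT earns at least $\F_s/2$. So assume
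\[
 k>s/3,\qquad N\ge3,\qquad k\pi\ge\F_s/2 .
\]
Let $\mathcal E$ be the event that DUEL has $K'\ge k$ and $U\ge k\pi$. There are
two cases.
\begin{enumerate}
\item Case I: $k+s>N/4$. When $h=N$, step 1 of DUEL keeps all of $A$ and $K'=K$.
Both chosen sellers are among the $k+s$ cheapest with probability
\[
 \frac{(k+s)(k+s-1)}{N(N-1)}\ge\frac{(k+s)^2}{2N^2}\ge\frac1{32}.
\]
Then $x\ge\pi$. Hence $\Pr[\mathcal E]\ge1/64$.
\item Case II: $k+s\le N/4$. When $h=\lfloor N/4\rfloor$, step 1 succeeds with
some $K'\ge k$ such that $K'+s\le N/4$. If $C(K')\le k\pi/32$, then PAD earns
$k\pi/128\ge\F_s/256$ by Lemma~\ref{lem:pad}, and we are done. Otherwise, the
selection condition gives
\[
 U\ge32K'w_{(K'+s)}\ge32\,C(K')>k\pi .
\]
Hence $\Pr[\mathcal E]\ge1/2$.
\end{enumerate}
We may therefore assume $\Pr[\mathcal E]\ge1/64$. On $\mathcal E$, the set $X$
passed to CEPA$_U$ contains at least $k+s-1$ sellers with margin at least $\pi$,
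so $\F(X)\ge\F_s$. Moreover $C(k)<k\pi\le U$ and $\min(\F_s,U)\ge\F_s/2$. By
Lemma~\ref{lem:cepa}, CEPA$_U$ earns at least $\F_s/(2L)$ if $\F_s\ge sU/n$, and
at least zero otherwise. Either way it earns at least $(\F_s/2-sU/n)/L$. Outside
$\mathcal E$ the expected profit is non-negative. Lemma~\ref{lem:duel} now gives
\[
 L\cdot\E[\mathrm{DUEL}]\ge\frac{\F_s}{128}-\frac{64\,sW}{n}.
\]
By Lemma~\ref{lem:swap}, $768\,\E[\mathrm{SWAP}]\ge64\,sW/n$. Adding the two
inequalities and multiplying by 128 completes the proof.
\end{pfof}

Together with Theorem~\ref{thm:lower} for $\kappa=1$, this settles the order of
the optimal ratio.

\begin{corollary}
For unit capacity sellers, the optimal competitive ratio against $\F_s$, in the
worst case over revenue curves, is $\Theta(1+\ln^+(n/s^2))$, uniformly over
$1\le s<n$. This holds for truthfulness in expectation and for universal
truthfulness.
\end{corollary}

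LADDER is the only component that can make a loss on some outcomes of its coins,
and it has no levels when $s<24$. For such $s$, and in particular against $\F_1$,
the auctions of Theorems~\ref{thm:fixed} and~\ref{thm:general} never make a loss.

\section{Conclusion and Future Work}

We have measured how far constant competitive procurement from unit capacity
sellers extends beyond concave revenue. Losing one unit in resale already forces
a logarithmic ratio against the best Vickrey auction. No revenue curve forces
more than a logarithmic ratio, and a constant ratio for all curves returns
exactly when $\Omega(\sqrt n)$ sellers are deleted from the benchmark.

We have not optimized the constants in GRPA. For the curve $(k-1)^+$, the
coefficient of $\ln(n/s^2)$ lies between $1/2$ and $1$, and its exact value is
open. We also do not know whether an auction that never makes a loss can have a
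constant ratio when $s$ is of order $\sqrt n$. A further direction is to combine
arbitrary revenue curves with the capacitated sellers of \cite{rmn}.

\begin{thebibliography}{99}

\bibitem{cgl14}
Chen, N., Gravin, N., Lu, P.: Optimal competitive auctions. In: STOC (2014).
arXiv:1401.0880

\bibitem{cgl15}
Chen, N., Gravin, N., Lu, P.: Competitive analysis via benchmark decomposition.
In: EC (2015). arXiv:1411.2079

\bibitem{dmrs}
Dobzinski, S., Mehta, A., Roughgarden, T., Sundararajan, M.: Is Shapley cost
sharing optimal? In: SAGT (2008)

\bibitem{fghk}
Fiat, A., Goldberg, A.V., Hartline, J.D., Karlin, A.R.: Competitive generalized
auctions. In: STOC (2002)

\bibitem{flss}
Fu, H., Lucier, B., Sivan, B., Syrgkanis, V.: Cost-recovering Bayesian
algorithmic mechanism design. In: EC (2013). arXiv:1305.0598

\bibitem{gh}
Goldberg, A.V., Hartline, J.D.: Competitiveness via consensus. In: SODA (2003)

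\bibitem{ghksw}
Goldberg, A.V., Hartline, J.D., Karlin, A.R., Saks, M., Wright, A.: Competitive
auctions. Games and Economic Behavior \textbf{55}(2) (2006) 242--269

\bibitem{ik}
Iyengar, G., Kumar, A.: Optimal procurement mechanisms for divisible goods with
capacitated suppliers. Review of Economic Design \textbf{12}(2) (2008) 129--154

\bibitem{kb}
Kaas, R., Buhrman, J.M.: Mean, median and mode in binomial distributions.
Statistica Neerlandica \textbf{34}(1) (1980) 13--18

\bibitem{ms}
Moulin, H., Shenker, S.: Strategyproof sharing of submodular costs: budget
balance versus efficiency. Economic Theory \textbf{18}(3) (2001) 511--533

\bibitem{myerson}
Myerson, R.B.: Optimal auction design. Mathematics of Operations Research
\textbf{6}(1) (1981) 58--73

\bibitem{rmn}
Ray, A., Mandal, D., Narahari, Y.: Profit maximizing prior-free multi-unit
procurement auctions with capacitated sellers. arXiv:1504.01020 (2015)

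\bibitem{russo}
Russo, L.: On the critical percolation probabilities. Zeitschrift f\"ur
Wahrscheinlichkeitstheorie und verwandte Gebiete \textbf{56} (1981) 229--237

\end{thebibliography}

\end{document}
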